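# Spurious local minimizers of robust Rayleigh quotients: a classification and an asymptotically sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider worst-case Rayleigh quotients of real symmetric matrices, with independent compact uncertainty sets for a positive definite numerator and a positive semidefinite denominator. We determine the uncertainty models for which, whatever the nominal numerator, every local minimizer is global. There are only two: the ordinary Rayleigh quotient, and robust Fisher discriminant analysis with a convex set of mean differences. No smoothness or convexity is assumed in this classification.

When the denominator is positive definite and known exactly, we compute the worst error of a local minimizer over all nominal matrices. In dimension $n$, this error is at least $(4-o(1))d/\ln n$, where $d$ is the uniform distance of the worst-case term from the quadratic forms. A convex set of diagonal perturbations shows that the constant 4 is best possible.

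## 1 Introduction

The Rayleigh quotient (RQ) of a symmetric definite pair is not convex, yet each of its local minimizers is global. When the matrices are uncertain, Bai, Lu and Vandereycken [1] minimize the worst case of the RQ instead. They characterize regular local minimizers by nonlinear eigenvalue problems with eigenvector nonlinearity (NEPv) and compute them by self-consistent-field (SCF) iterations.

Their optimality results are local, with one exception. For robust linear discriminant analysis (LDA), every solution of the NEPv is a global minimizer [1, Theorem 4]. This paper determines how far that guarantee can be extended, both exactly and approximately.

### 1.1 Benign uncertainty models

Let $n\ge2$. Let $\mathcal E$ and $\mathcal B$ be nonempty compact sets of real symmetric $n\times n$ matrices, with $B\succeq0$ for all $B\in\mathcal B$. Define

$$
g(z)=\max_{E\in\mathcal E}z^TEz,\qquad h(z)=\min_{B\in\mathcal B}z^TBz, \tag{1}
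$$

and assume that $\mathcal P=\{z:h(z)>0\}$ is nonempty. A symmetric nominal matrix $A$ is *admissible* if $A+E\succ0$ for all $E\in\mathcal E$. The robust RQ problem is then

$$
\min_{z\in\mathcal P}\ \rho_A(z),\qquad \rho_A(z)=\frac{z^TAz+g(z)}{h(z)}. \tag{2}
$$

Every problem [1, (3)] has this form. We call a local minimizer *spurious* if it is not global. The model $(g,h)$ is *benign* if $\rho_A$ has no spurious local minimizer for any admissible $A$.

Two benign models are known. In the first, $g$ and $h$ are quadratic forms, so that (2) is a linear eigenvalue problem. For example, a Frobenius norm ball $\mathcal E$ of radius $\delta$ gives $g(z)=\delta\|z\|^2$. In the second, $g$ is arbitrary and $h$ is of *Fisher type*:

$$
h(z)=\min_{f\in F}\,(f^Tz)^2\quad\text{for a compact convex set }F\subset\mathbb R^n. \tag{3}
$$

In robust LDA, $F$ is the set of possible differences between the two class means.

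### 1.2 Background and related work

The hidden convexity of robust LDA is due to Kim, Magnani and Boyd [11]; see also [10]. Those papers and [1] give sufficient conditions for global optimality. Spurious minimizers of individual polynomials on the sphere are studied by Martínez [15] in degree two and by Lasserre [14] in degrees three and four. We know of no earlier necessary and sufficient condition on the uncertainty model.

The nearest rigidity results come from geometry. Kuiper's theory of tight immersions [12] restricts smooth maps for which the sublevel sets of all linear functions are connected. Our hypothesis is of a similar kind, but $g$ and $h$ may be nonsmooth, and $h$ may vanish on an open set. The zeros of $h$ are what make the second model possible.

For the quantitative results, we borrow from Banach space theory. Comparing two decompositions of a matrix through a Gaussian vector is Kwapień's idea [13]. Logarithmic losses in an iterated parallelogram law go back to Enflo, Lindenstrauss and Pisier [6] and Kalton and Peck [8]. Once Theorem 3 below is available, their methods give the order $1/\ln n$. To obtain the sharp constant, we use multiplicative noise in the spirit of Eldan's stochastic localization [5].

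### 1.3 Contributions and outline

We prove that the two models above are the only benign ones (Theorem 1). Furthermore, all solutions of the first-order NEPv are global minimizers, for all admissible $A$, exactly when $h$ is of Fisher type (Theorem 2). Here the NEPv is understood with convex combinations of worst-case matrices at nonsmooth points. This is a converse of [1, Theorem 4].

We then consider approximate guarantees when the denominator is a fixed positive definite matrix. After a congruence, $h(z)=\|z\|^2$. Define

$$
\kappa(g)=\sup_{A,\,z}\big(\rho_A(z)-\min\rho_A\big),\qquad
d(g)=\min_{Q=Q^T}\ \max_{\|z\|=1}|g(z)-z^TQz|, \tag{4}
$$

where the supremum is over admissible $A$ and local minimizers $z$ of $\rho_A$. Thus $\kappa(g)$ is the best error bound that local optimality can provide, and $d(g)$ is the error made by replacing the uncertainty with the best fixed matrix.

We give an exact formula for $\kappa(g)$ (Theorem 3). We also prove (Theorems 4 and 5) that

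$$
\inf_{g:\ d(g)>0}\ \frac{\kappa(g)}{d(g)}=\frac{4+o(1)}{\ln n}\qquad(n\to\infty).
$$

In §2, we reduce the question to planes. The classification is proved in §3 and the quantitative results in §4. In §5, we treat the three applications of [1]. We conclude in §6.

**Notations:** The norm $\|\cdot\|$ is the Euclidean or spectral norm. A *plane* is a two-dimensional linear subspace, and it is *positive* if $h>0$ on its nonzero vectors. We set $\rho_A(z)=\infty$ when $z\neq0$ and $h(z)=0$. Random signs are independent and uniform on $\{-1,1\}$.

## 2 Basic properties

The functions $g$ and $h$ are continuous, even and homogeneous of degree two. Moreover, $\sqrt{h(z)}=\min_B\|B^{1/2}z\|$ is Lipschitz with constant $L=\max_B\|B\|^{1/2}$.

We use two classical facts. The first is the Jordan–von Neumann theorem [7]: a continuous function $f$ with $f(x+y)+f(x-y)=2f(x)+2f(y)$ for all $x,y$ is a quadratic form. The second is Chebyshev's alternation theorem [3]: the error of the best uniform approximation of a continuous periodic function by trigonometric polynomials of degree at most one attains its maximum modulus, with alternating signs, at four points of a period.

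A quadratic form $q$ on a plane $P$ is called *admissible* if $q(z)+z^TEz>0$ for all nonzero $z\in P$ and all $E\in\mathcal E$. We then write $\rho=(q+g)/h$ on $P$. The first lemma lifts local minimizers from $P$ to $\mathbb R^n$.

**Lemma 1.** *Let $q$ be admissible on $P$, and let $I$ be a closed arc of the unit circle of $P$. Suppose that $\rho$ exceeds $\lambda=\min_I\rho$ at both endpoints of $I$. Then there are admissible matrices $A_k$, whose forms agree with $q$ on $P$, and local minimizers $z_k$ of $\rho_{A_k}$ with $\rho_{A_k}(z_k)\to\lambda$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto $P$, and set $z^TA_kz=q(\Pi z)+k\|z-\Pi z\|^2$. By compactness, $A_k$ is admissible for large $k$. Let $z_k$ minimize $\rho_{A_k}$ over
$$
T=\{x+y:\ x\in I,\ y\perp P,\ \|y\|\le1\},
$$
and pass to a subsequence with $z_k\to z$. Since $\rho_{A_k}$ is nondecreasing in $k$, for each large fixed $j$ we have
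$$
\rho_{A_j}(z)\le\liminf_k\rho_{A_k}(z_k)\le\limsup_k\rho_{A_k}(z_k)\le\lambda .
$$
Letting $j\to\infty$ shows that $z\in I$, so all these inequalities are equalities. In particular, $z$ is not an endpoint of $I$, and the cone generated by $T$ is a neighborhood of $z$. By homogeneity, $z_k$ is a local minimizer for large $k$. □

**Lemma 2.** *Let $(g,h)$ be benign, and let $q$ be admissible on a plane $P$. Then there are no vectors $x,u,y,v\in P$, spanning four lines in this cyclic order, such that*

$$
\max\{\rho(x),\rho(y)\}<\min\{\rho(u),\rho(v)\}. \tag{5}
$$

*The same holds with $q/h$ in place of $\rho$, for every positive definite form $q$ on $P$.*

*Proof.* Suppose (5) holds. Up to sign, the lines through $u$ and $v$ cut the unit circle into two arcs $I$ and $I'$. Label them so that $\min_I\rho\ge\min_{I'}\rho$. Both minima are finite and attained only at interior points.

Let $p$ be a product of two linear forms that vanishes at $u$ and $v$, is positive inside $I$ and is negative inside $I'$. Replace $q$ by $q+\varepsilon p$ for a small $\varepsilon>0$. Admissibility and (5) persist, and now $\min_I\rho>\min_{I'}\rho$. Lemma 1 applied to $I$ gives a spurious local minimizer, a contradiction.

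If instead $q/h$ satisfies (5), then so does $(sq+g)/h$ for large $s$, and $sq$ is admissible. □

**Lemma 3.** *Let $(g,h)$ be benign, and let $P$ be a plane.*

*(a) If $P$ is positive, then $g$ and $h$ are quadratic forms on $P$.*

*(b) Suppose $h(v)=0$ for some nonzero $v\in P$. If $x,y\in P\cap\mathcal P$ lie on the same side of the line $\mathbb Rv$, then*

$$
\sqrt{h(x+y)}\ge\sqrt{h(x)}+\sqrt{h(y)}. \tag{6}
$$

*Proof.* (a) On the unit circle of $P$, with polar angle $\theta$, the quadratic forms are the trigonometric polynomials of degree at most one in $2\theta$. Suppose $f\in\{-h,g\}$ is not such a form. Subtract its best approximation and add a suitable multiple of $\|z\|^2$. By the alternation theorem, we obtain a form $q_0$ with $f+q_0\ge0$, and four lines $x,u,y,v$ in cyclic order, such that $f+q_0$ vanishes at $x,y$ and is positive at $u,v$.

If $f=-h$, then $q_0\ge h$ is positive definite and $q_0/h$ contradicts Lemma 2. Hence $h$ is quadratic on $P$. If $f=g$, then $q=q_0+sh$ is an admissible form for large $s$, and $\rho=s+(g+q_0)/h$ contradicts Lemma 2.

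(b) We may assume that $x$ and $y$ are independent. Let $\ell$ be the linear form on $P$ with $\ell(x)=\sqrt{h(x)}$ and $\ell(y)=\sqrt{h(y)}$, and put $u=x+y$. The lines through $x,u,y,v$ are in cyclic order. If (6) fails, then $\ell^2/h$ equals 1 at $x,y$ and exceeds 1 at $u$. For small $\varepsilon>0$, the quotient $(\ell^2+\varepsilon\|z\|^2)/h$ then satisfies (5), since it is infinite at $v$. This contradicts Lemma 2. □

## 3 Classification of benign models

We say that $(\lambda,z)$ with $z\in\mathcal P$ *solves the first-order NEPv* if

$$
(A+E)z=\lambda Bz, \tag{7}
$$

where $E$ is a convex combination of maximizers and $B$ is a convex combination of minimizers in (1). Then $\lambda=\rho_A(z)$. At the regular points of [1, Definition 1], equation (7) is the NEPv [1, (12)].

Every local minimizer $z$ solves (7). Indeed, with $\lambda=\rho_A(z)$, it locally minimizes $\max_{E,B}z^T(A+E-\lambda B)z$. By Danskin's theorem [4], zero is a convex combination of the active gradients.

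The next lemma extends [1, Theorem 4] and is essentially contained in [10, 11].

**Lemma 4.** *If $h$ is of Fisher type and $A$ is admissible, then every solution of (7) is a global minimizer.*

*Proof.* The function $\varphi(y)=\min_{f\in F}f^Ty$ is concave, and $\{f^Ty:f\in F\}$ is the interval $[\varphi(y),-\varphi(-y)]$. Therefore

$$
\min_{f\in F}(f^Ty)^2=\max\{\varphi(y),\varphi(-y),0\}^2. \tag{8}
$$

Let $z$ solve (7), with its sign chosen so that $\varphi(z)>0$. We have $\sqrt{y^TBy}\ge\varphi(y)$ for all $y$, with equality at $z$. So the gradient $Bz/\sqrt{h(z)}$ of the left side is a supergradient of $\varphi$ at $z$. This gives $\varphi(y)\le z^TBy/\sqrt{h(z)}$.

Put $M=A+E\succ0$. By (8), (7) and the Cauchy–Schwarz inequality,
$$
h(y)\le\frac{(z^TBy)^2}{h(z)}=\frac{(z^TMy)^2}{\lambda\,z^TMz}\le\frac{y^TMy}{\lambda}\le\frac{y^TAy+g(y)}{\lambda}. \qquad\square
$$

**Theorem 1 (Classification).** *A model $(g,h)$ as in §1.1 is benign if and only if $g$ and $h$ are both quadratic forms or $h$ is of Fisher type.*

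*Proof.* Models of Fisher type are benign by Lemma 4. Suppose $g$ and $h$ are quadratic and $\lambda$ is a local minimum value. Then the quadratic form $z^TAz+g-\lambda h$ has a local minimum, so it is positive semidefinite and $\lambda$ is the global minimum.

Conversely, let $(g,h)$ be benign. We distinguish two cases.

*Case 1: no plane is positive.* For $x,y\in\mathcal P$, exactly one of the segments $[x,y]$ and $[x,-y]$ lies in $\mathcal P$. This is clear when $x$ and $y$ are dependent. Otherwise their plane contains a line of zeros of $h$. One segment crosses that line, and the other lies in $\mathcal P$ by (6).

Both alternatives are open conditions on $(x,y)$. Let $\mathcal C$ be a connected component of $\mathcal P$. The first alternative holds for $y=x$, and hence on all of $\mathcal C\times\mathcal C$. It follows that $\mathcal C$ is an open convex cone and that $\mathcal P=\mathcal C\cup(-\mathcal C)$. By (6), $\sqrt h$ is concave on $\mathcal C$. Define
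$$
F=\{f:\ \|f\|\le L,\ \ f^Ty\ge\sqrt{h(y)}\ \text{ for all }y\in\mathcal C\}.
$$

This set is compact and convex. By homogeneity and the Lipschitz bound, each supergradient $f$ of $\sqrt h$ at $z\in\mathcal C$ belongs to $F$ and satisfies $f^Tz=\sqrt{h(z)}$. Hence $\varphi(z)=\min_{f\in F}f^Tz$ equals $\sqrt h$ on $\mathcal C$ and vanishes on the boundary of $\mathcal C$. The convex set $\{\varphi>0\}$ contains $\mathcal C$ and avoids its boundary, so it equals $\mathcal C$. Now (8) gives (3).

*Case 2: some plane is positive.* For $n=2$, apply Lemma 3(a). Let $n\ge3$. We claim that $h$ is a quadratic form on each three-dimensional subspace $V$ that contains a positive plane $P$.

Take $z_0\in V\setminus P$ and work in the affine plane $z_0+P$. The Lipschitz bound gives

$$
h(z_0+x)=h(x)+O(\|x\|)\qquad(x\in P,\ \|x\|\to\infty). \tag{9}
$$

So the zeros of $h$ in $z_0+P$ form a compact set. Let $K$ be its convex hull. A line in $z_0+P$ that avoids $K$ spans a positive plane. By Lemma 3(a), $h$ is a polynomial of degree at most two along such a line.

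Each point outside $K$ lies in the interior of a parallelogram such that all lines meeting it and parallel to a side avoid $K$. Lagrange interpolation in each of the two variables shows that $h$ is a polynomial on this parallelogram. The complement of $K$ is connected, so $h$ agrees there with a single polynomial $Q$. By (9), $Q$ has degree two and a positive definite quadratic part. It therefore has exactly one critical point.

Let $a$ be an extreme point of $K$, so that $h(a)=0$. Some open half-plane with $a$ on its boundary avoids $K$. On this half-plane, $0\le Q(x)\le L^2\|x-a\|^2$, which forces $\nabla Q(a)=0$. Hence $K$ has at most one point. By continuity, $h=Q$ on $z_0+P$, and homogeneity proves the claim.

On each such $V$, the form $h$ is positive semidefinite of rank at least two. Every vector of $\mathbb R^n$ lies in some such $V$. Consequently $\mathcal P$ is dense, and every $x\in\mathcal P$ lies in a positive plane. Applying the claim to that plane shows that $h$ satisfies the parallelogram law for $x\in\mathcal P$ and arbitrary $y$. By continuity, $h$ is a quadratic form on $\mathbb R^n$, of rank at least two.

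Positive planes are therefore dense among all planes. By Lemma 3(a) and continuity, $g$ satisfies the parallelogram law too. □

**Theorem 2 (First-order NEPv).** *Every solution of (7) is a global minimizer, for every admissible $A$, if and only if $h$ is of Fisher type.*

*Proof.* Lemma 4 gives one direction. Conversely, the stated property implies that the model is benign. If $h$ is not of Fisher type, Theorem 1 gives $g(z)=z^TDz$ and $h(z)=z^TCz$. Here $\operatorname{rank}C\ge2$, since rank one is the case of (3) in which $F$ is a point.

Choose an admissible $A$ for which the pair $(A+D,C)$ has two distinct finite eigenvalues, and let $z$ be an eigenvector for the larger one. For worst-case matrices $E,B$ at $z$, the forms of $D-E$ and $B-C$ are positive semidefinite and vanish at $z$. Thus $Ez=Dz$ and $Bz=Cz$. So $z$ solves (7) without being a global minimizer, a contradiction. □

## 4 The error of a local minimizer

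Throughout this section, $h(z)=\|z\|^2$. Admissibility is then no restriction, because adding a multiple of the identity to $A$ only shifts $\rho_A$.

### 4.1 An exact formula

**Theorem 3 (Worst error).** *For $h(z)=\|z\|^2$ and every compact set $\mathcal E$,*

$$
\kappa(g)=\sup_{z,\ y\neq0}\ \frac{g(z+y)+g(z-y)-2g(z)-2g(y)}{2\|y\|^2}\ \in[0,\infty]. \tag{10}
$$

*Proof.* Denote the right side by $\kappa$. By definition,

$$
\tfrac12\big(g(z+y)+g(z-y)\big)\le g(z)+g(y)+\kappa\|y\|^2. \tag{11}
$$

Let $z$ be a local minimizer with value $\lambda$. The function $\psi(x)=x^TAx+g(x)-\lambda\|x\|^2$ also satisfies (11). It vanishes at $z$ and is nonnegative nearby. For a unit vector $y$ and small $s$, we obtain $0\le s^2(\psi(y)+\kappa)$. Hence $\rho_A(y)\ge\lambda-\kappa$, and $\kappa(g)\le\kappa$.

Conversely, let the quotient in (10) have a value $\tau>0$ at $(z,y)$. Then $z$ and $y$ are independent, and we may scale both so that $\|y\|=1$. Let $p(s)$ be the polynomial of degree at most two that interpolates $g(z+sy)$ at $s=-1,0,1$. Its coefficient of $s^2$ is $g(y)+\tau$. For $\varepsilon>0$, define a form $q$ on the plane of $z$ and $y$ by
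$$
q(z+sy)=-p(s)+\varepsilon s^2+c,
$$
where $c\ge0$ is chosen so that $\min_{|s|\le1}(q+g)(z+sy)=0$.

At $s=\pm1$, the function $q+g$ equals $\varepsilon+c>0$, whereas $(q+g)(y)=\varepsilon-\tau$. After a shift by a multiple of $\|\cdot\|^2$, Lemma 1 applies to the arc of directions $z+sy$, $|s|\le1$. It gives $\kappa(g)\ge\tau-\varepsilon$. Let $\varepsilon\to0$ and take the supremum over $\tau$. □

**Remark 1.** The second-order SCF iteration of [1] can converge to such minimizers. Let $z$ be a regular unit vector and $W(z)=\frac12\nabla^2g(z)$. For $\varepsilon>0$ and $\lambda$ large enough for admissibility, take

$$
A=\lambda I-W(z)+\varepsilon(I-zz^T). \tag{12}
$$

The matrix of the second-order NEPv at $z$ is $A+W(z)$. Its smallest eigenvalue $\lambda$ is simple and has eigenvector $z$. By [1, Theorems 2 and 3], $z$ is a strict local minimizer to which the iteration converges locally and quadratically. However, for every unit vector $y$,
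$$
\rho_A(z)-\rho_A(y)\ge y^TW(z)y-g(y)-\varepsilon .
$$
If all nonzero vectors are regular, Taylor's theorem applied to (10) shows that these errors have supremum $\kappa(g)$.

### 4.2 A lower bound

Suppose that $\kappa=\kappa(g)<\infty$. Let $x$ and $y$ be independent, symmetric, square integrable random vectors. Applying (11) to $(x,y)$ and to $(\frac{x+y}2,\frac{x-y}2)$ gives, respectively,

$$
\mathbb E\,g(x+y)\le\mathbb E\,g(x)+\mathbb E\,g(y)+\kappa\,\mathbb E\|y\|^2, \tag{13}
$$

$$
\mathbb E\,g(x)+\mathbb E\,g(y)\le\mathbb E\,g(x+y)+\tfrac\kappa2\big(\mathbb E\|x\|^2+\mathbb E\|y\|^2\big). \tag{14}
$$

For $X\succeq0$, let $\Phi(X)$ be the mean of $g$ under the centered Gaussian distribution with covariance $X$. Inequality (13) bounds $\Phi$ from above. The next lemma bounds it from below, by randomly rescaling the terms of a Gaussian sum until few of them dominate.

**Lemma 5.** *Let $x_1,\dots,x_N$ be unit vectors, $N\ge2$, and $Y=\frac1N\sum_ix_ix_i^T$. Then*
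$$
\frac1N\sum_{i=1}^Ng(x_i)\le\Phi(Y)+\kappa\Big(\tfrac12\ln N+\tfrac12\sqrt{\ln N}+1\Big).
$$

*Proof.* For a symmetric random variable $c$ with $\mathbb Ec^2=1$, take independent copies $c_i$ and put
$$
z=N^{-1/2}\sum_ic_ix_i,\qquad \Psi(c)=\mathbb E\,g(z).
$$
With random signs $\epsilon_i$ and $0<s<1$, let $y=sN^{-1/2}\sum_i\epsilon_ic_ix_i$. Then $y$ has the law of $sz$, and $\mathbb E\|y\|^2=s^2$. Also, $z+y$ and $z-y$ have the same law. Taking expectations in (11) and dividing by $1+s^2$ gives
$$
\Psi\Big(c\,\frac{1+s\epsilon}{\sqrt{1+s^2}}\Big)\le\Psi(c)+\kappa s^2 .
$$

Let $\xi,\zeta$ be independent standard normal variables, and let $t=\frac12\ln N$. Start from $\Psi(\xi)=\Phi(Y)$ and apply the last inequality $k$ times with $s^2=t/k$. The logarithm of each factor is $s\epsilon-s^2+O(s^3)$, so the product of the factors converges in law to $e^{\sqrt t\,\zeta-t}$ as $k\to\infty$. Its fourth moment is at most $(1+4s^2)^k\le e^{4t}$. Since $g$ has quadratic growth, the expectations converge, and

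$$
\Psi(c)\le\Phi(Y)+\kappa t\qquad\text{for }c=\xi\,e^{\sqrt t\,\zeta-t}. \tag{15}
$$

We next bound $\Psi(c)$ from below. Let $v_1,\dots,v_N$ be nonzero vectors and $m=\sum_i\|v_i\|^2$. By Kraft's inequality, there is a binary tree whose $i$th leaf has depth at most $\lceil\log_2(m/\|v_i\|^2)\rceil$. Add up the vectors $\epsilon_iv_i$ along this tree, using (14) at each internal node. This gives
$$
\sum_ig(v_i)\le\mathbb E\,g\Big(\sum_i\epsilon_iv_i\Big)+\frac\kappa2\sum_i\|v_i\|^2\Big(1+\log_2\frac m{\|v_i\|^2}\Big).
$$
Take $v_i=N^{-1/2}|c_i|x_i$, with $c$ as in (15), and average over the $c_i$:

$$
\frac1N\sum_ig(x_i)\le\Psi(c)+\frac\kappa2\Big(1+\frac S{\ln2}\Big),\qquad
S=\mathbb E\Big[c_1^2\ln\frac{\sum_jc_j^2}{c_1^2}\Big]. \tag{16}
$$

Write $c_1^2=\xi^2w$ with $w=e^{2\sqrt t\,\zeta-2t}$. Apply Jensen's inequality first in $c_2,\dots,c_N$, and then in $\xi$ with the weight $\xi^2$. We obtain $S\le\mathbb E[w\ln(1+N/w)]$. The weight $w$ shifts the mean of $\zeta$ to $2\sqrt t$. Since $e^{2t}=N$,
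$$
S\le\mathbb E\ln\big(1+e^{-2\sqrt t\,\zeta}\big)\le\ln2+2\sqrt t\ \mathbb E\max\{\zeta,0\}=\ln2+\sqrt{(\ln N)/\pi}.
$$
As $\sqrt\pi\ln2>1$, the result follows from (15) and (16). □

**Theorem 4 (Lower bound).** *There is an absolute constant $C$ such that, for $h(z)=\|z\|^2$, every $n\ge2$ and every compact set $\mathcal E$,*
$$
\kappa(g)\ge\frac{4\,d(g)}{\ln n+C\sqrt{\ln n}}.
$$

*Proof.* We may assume $\kappa<\infty$ and $d=d(g)>0$. Subtracting a quadratic form changes neither quantity, so we may also assume $|g(z)|\le d\|z\|^2$ for all $z$.

Let $S_\pm=\{zz^T:\|z\|=1,\ g(z)=\pm d\}$. Their convex hulls have a common point $X$. Otherwise, since these compact sets consist of matrices of trace one, some quadratic form would be positive at all unit vectors where $g=d$ and negative at all those where $g=-d$. Subtracting a small multiple of this form would contradict the minimality of $d$.

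Write $X=\sum_jp_jy_jy_j^T$ as a convex combination of elements of $S_-$. Repeated use of (13) on the Gaussian sum $\sum_j\xi_j\sqrt{p_j}\,y_j$ gives

$$
\Phi(X)\le-d+\kappa. \tag{17}
$$

A decomposition of $X$ over $S_+$ may need on the order of $n^2$ terms, which would cost a factor of two in Lemma 5. We therefore sample from it. Let
$$
N=\lceil100\,n\ln n\rceil,\qquad \eta=\sqrt{n/N}<1/7 .
$$
Draw independent unit vectors $x_1,\dots,x_N$ with $g(x_i)=d$ and $\mathbb E\,x_ix_i^T=X$, and form $Y$ as in Lemma 5. All these vectors lie in the range of $X$, on which we take inverses. Then
$$
\mathbb E\|(Y-X)X^{-1/2}\|_F^2\le\tfrac1N\,\mathbb E\big[x_1^TX^{-1}x_1\big]\le\eta^2 .
$$
Fix a sample for which the squared norm is at most $\eta^2$. Summing over orthonormal eigenpairs $(a,u)$ of $Y$ and $(b,v)$ of $X$ in this range,
$$
\|Y^{1/2}-X^{1/2}\|_F^2=\sum(\sqrt a-\sqrt b)^2(u^Tv)^2\le\sum\frac{(a-b)^2}b(u^Tv)^2\le\eta^2 .
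$$

For a standard Gaussian vector $\xi$, put $z=X^{1/2}\xi$ and $y=(Y^{1/2}-X^{1/2})\xi$. Thus $\mathbb E\|z\|^2=1$ and $\mathbb E\|y\|^2\le\eta^2$. By (11), the continuous function
$$
k(s)=\mathbb E\,g(z+sy)-(d+\kappa)\eta^2s^2
$$
is midpoint concave, hence concave. Using $\mathbb E\|z-y/\eta\|^2\le4$, we get
$$
k(1)-k(0)\le\eta\big(k(0)-k(-1/\eta)\big)\le\eta(6d+\kappa).
$$
It follows that $\Phi(Y)\le\Phi(X)+7\eta(d+\kappa)$. Together with Lemma 5 and (17), this yields
$$
(2-7\eta)\,d\le\kappa\Big(\tfrac12\ln N+\tfrac12\sqrt{\ln N}+3\Big).
$$
Since $\eta\le1/(10\sqrt{\ln n})$ and $\ln N=\ln n+O(\sqrt{\ln n})$, the theorem follows. □

### 4.3 An example attaining the constant

The following model is a truncation of the entropy function $\sum_iz_i^2\ln(z_i^2/\|z\|^2)$, which underlies the construction in [8]. For the untruncated function, the bound $\kappa\le2$ is the derivative at $p=2$ of the sharp smoothness inequality for $\ell_p$ in [2]. We give a direct proof.

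**Theorem 5 (Sharpness).** *Let $n\ge3$, $h(z)=\|z\|^2$ and*
$$
\mathcal E=\Big\{\operatorname{diag}(\mu):\ \sum_ie^{\mu_i}\le1,\ \ \mu_i\ge-2\ln n\Big\}.
$$
*Then $\mathcal E$ is compact and convex, $\kappa(g)\le2$ and $d(g)\ge\frac12\ln(n-1)$. In particular, $\kappa(g)\le4\,d(g)/\ln(n-1)$.*

*Proof.* Compactness and convexity are clear. Write the worst-case parameters at $z\pm y$ as $\bar\mu\pm\delta$. Then
$$
\tfrac12\big(g(z+y)+g(z-y)\big)=\sum_i\big(\bar\mu_i(z_i^2+y_i^2)+2\delta_iz_iy_i\big).
$$
Put $l_i=\ln\cosh\delta_i$. The vector $\mu=\bar\mu+l$ is feasible, because $e^{\mu_i}$ is the average of $e^{\bar\mu_i+\delta_i}$ and $e^{\bar\mu_i-\delta_i}$.

For $s\ge0$, the inequality $\sinh s\ge s$ gives $\tanh s\ge s/\sqrt{1+s^2}$. Integrating, we obtain $1+\ln\cosh s\ge\sqrt{1+s^2}$. Therefore $\delta_i^2\le l_i(l_i+2)$, and
$$
2\delta_iz_iy_i\le l_iz_i^2+(l_i+2)y_i^2 .
$$
So the sum above is at most $\sum_i\mu_i(z_i^2+y_i^2)+2\|y\|^2\le g(z)+g(y)+2\|y\|^2$. Theorem 3 gives $\kappa(g)\le2$.

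At each coordinate vector, $g=\ln(1-(n-1)/n^2)\ge\ln((n-1)/n)$. At each vector with entries $\pm n^{-1/2}$, Jensen's inequality gives $g=-\ln n$. A quadratic form has the same average over these two families of vectors. Hence $2d(g)\ge\ln(n-1)$. □

For this model, every local minimizer is within 2 of the optimum, for all nominal matrices and in all dimensions. Yet no fixed matrix approximates the worst-case term to within less than $\frac12\ln(n-1)$.

## 5 Applications

We return to the three applications in [1, §5].

### 5.1 Robust generalized eigenvalue classifier

Here $z=(w,\gamma)$, and each of the $p$ points of the second class ranges over a full-dimensional ellipsoid [16]. Let $[l_j,r_j]$ be the image of the $j$th ellipsoid under $b\mapsto w^Tb$. Then
$$
h(w,\gamma)=\sum_{j=1}^p\operatorname{dist}(\gamma,[l_j,r_j])^2 .
$$
Suppose that two of the ellipsoids differ, and choose $w$ so that the $r_j$ are not all equal. For $\gamma>\max_jr_j$, we have $h=\sum_j(\gamma-r_j)^2$. This formula fails inside the intervals, so $h$ is not quadratic. Its square root is strictly convex in $\gamma$, so by (8) $h$ is not of Fisher type.

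Take the first class to be known exactly, so that $g=0$. By Theorem 1, some $A\succ0$ has a spurious local minimizer. After scaling, $A=R^TR$ with $R$ square and with last column of norm $\sqrt n$. An orthogonal transformation makes this column $(-1,\dots,-1)^T$, so $A$ is the numerator matrix of $n$ data points. Thus, *whenever two ellipsoids of the second class differ, some exactly known first class produces a spurious classifier.*

### 5.2 Common spatial pattern analysis

For the tolerance sets of [9], in the notation of [1, (34)], let $q_c(z)$ have entries $(w_c^{(i)})^{1/2}z^TV_c^{(i)}z$. The objective [1, (35)] equals $\rho_A/(1+\rho_A)$ with
$$
A=\overline\Sigma_-,\qquad g(z)=\delta_-\|q_-(z)\|,\qquad h(z)=z^T\overline\Sigma_+z-\delta_+\|q_+(z)\| .
$$
Assume that $\delta_\pm>0$ and that all matrices in $\mathcal S_+$ are positive definite. Then $h$ has no nonzero root, so it is not of Fisher type. By Theorem 1, *the model is benign exactly when both $\|q_+\|$ and $\|q_-\|$ are quadratic forms.*

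The spurious solutions can be nearly as bad as possible. Let $\Sigma_+=I$ be known exactly, and let $J(z)=\frac12Dq_-(z)$. Suppose $q_-(z_0)=0$ and $\operatorname{rank}J(z_0)\ge2$ for a unit vector $z_0$. An example is $q_-(z)=(z_1z_2,z_1z_3)$ at the first coordinate vector. Every point with $q_-(z)\neq0$ is regular, and with $u=q_-(z)/\|q_-(z)\|$,
$$
W(z)=\delta_-\sum_iu_i(w_-^{(i)})^{1/2}V_-^{(i)}+\frac{2\delta_-}{\|q_-(z)\|}\,J(z)^T(I-uu^T)J(z).
$$
The rank condition gives $\lambda_{\max}(W(z))\to\infty$ as $z\to z_0$ through regular points.

Let $r=\max_{E\in\mathcal E}\|E\|$, which is proportional to $\delta_-$. In (12), choose $\lambda$ so that $\lambda_{\min}(A)=2r$. Then $A$ is admissible and $\min\rho_A\le3r$, whereas $\rho_A(z)\ge\lambda_{\max}(W(z))-\varepsilon$. Hence, for every $\delta_->0$ and suitable nominal matrices, the second-order SCF iteration has quadratically attracting solutions with objective arbitrarily close to 1, although the optimal objective is at most $3r$.

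### 5.3 Robust Fisher linear discriminant analysis

For the model [1, (39)], the set $F$ is the difference of two ellipsoids, and Lemma 4 recovers [1, Theorem 4]. The lemma allows any compact convex set of mean differences and any compact uncertainty in the numerator. By Theorem 2, no other model of the form (1) has this guarantee for all admissible nominal matrices.

## 6 Concluding remarks

We classified the real robust RQ models (1) in which local optimality implies global optimality for every admissible nominal numerator. For an exactly known positive definite denominator, we also found the best approximate guarantee for each model, and the sharp asymptotic constant in its comparison with $d(g)$.

These results concern the worst nominal matrix and do not say how often spurious minimizers occur for measured data. The classification uses the fact that the lines in a real plane form a circle, so it does not cover complex Hermitian problems such as robust beamforming. That case remains open here, as does a quantitative version of Theorem 1 for uncertain denominators.
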